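\documentclass[leqno,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Fsf}{\mathsf{F}}
\newcommand{\Sfrak}{\mathfrak{S}}
\newcommand{\half}{\frac{1}{2}}
\newcommand{\Gr}{\mathrm{Gr}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\sspan}{span}

\title{Holes below the Fermi Level in\\ Kohn--Sham Total Energy Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

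\begin{abstract}
This paper determines which eigenvalues of its own Hamiltonian a minimizer of
the discretized Kohn--Sham energy can occupy. They need not be the smallest
ones. From the occupied eigenvalues $\varepsilon_i$ and the empty eigenvalues
$\eta_a$ we form the matrix $S_{ia}=\sqrt{(\varepsilon_i-\eta_a)_+}$, and we let
$U$ be the largest diagonal entry of the Hartree kernel. With complex orbitals,
every local minimizer satisfies $\|S\|_2^2\le U/2$. Conversely, every spectrum
with $\|S\|_2^2<U/2$ occurs at a strict local minimizer of some problem with the
same $U$, and every spectrum with $\|S\|_2^2<2U/9$ occurs at a unique global
minimizer. The constant $2/9$ is also optimal. In particular, $r$ electrons can
lie at height $\delta$ above $s$ empty levels only if $rs\delta\le U/2$. We
deduce the optimal gap conditions for the aufbau principle and an energy window
that contains all occupied states. On the other hand, no number of low
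eigenvectors depending only on the number of electrons is enough to contain
these states. This remains true in $\R^3$ for the Hartree energy with a smooth
local potential and as few as two electrons.
\end{abstract}

\section{Introduction}
The subject of this paper is the total energy minimization problem
\begin{equation}\label{prob}
\min_{X\in\F^{n\times p}}\ E(XX^*)\quad\mathrm{s.t.}\quad X^*X=I_p,
\end{equation}
where $\F$ is $\R$ or $\C$. The main example is the discretized Kohn--Sham (KS)
energy
\begin{equation}\label{eq:ks}
E(P)=\tr(hP)+\half\rho^\top L^\dag\rho+\sum_{x=1}^n\epsilon_{\rm xc}(\rho_x),
\qquad \rho=\diag(P).
\end{equation}
Here $L$ is a discrete Laplacian, $\epsilon_{\rm xc}$ is the
exchange-correlation energy density, and the Hermitian matrix $h$ collects the
kinetic energy and the local and nonlocal pseudopotentials. At a minimizer
$P=XX^*$, the range of $P$ is spanned by $p$ eigenvectors of the Hamiltonian
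$H(P):=\nabla E(P)$. Their eigenvalues are called \emph{occupied} and the others
\emph{empty}. The \emph{aufbau principle} asserts that the occupied eigenvalues
are the $p$ smallest. An empty eigenvalue below an occupied one is a
\emph{hole}.

The principle is a theorem for the unrestricted Hartree--Fock model
\cite{BLLS}. It can fail for the KS model, for instance in the molecule
$\mathrm{C}_2$ \cite{SGB}. Hu, Jiang, Lin, Wen and Yuan \cite{HJLWY} find holes
in two of their test systems and use them to explain why the self-consistent
field iteration fails there. To capture the wanted eigenvectors, their subspace
refinement includes the eigenvectors of the $\gamma p$ smallest eigenvalues of
the current Hamiltonian, for a small integer $\gamma$
\cite[section 5.4]{HJLWY}. This leads to the question studied here. \emph{How
high in the spectrum can the occupied eigenvalues lie, and exactly which
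patterns of holes are possible?}

The earlier results known to us either exclude holes or bound the displacement
of one level. The closest is due to Liu, Wen, Wang, Ulbrich and Yuan
\cite{LWWUY}, who treat real orbitals and
$\epsilon_{\rm xc}(t)=-\frac34c_{\rm x}t^{4/3}$. Let $\lambda_j$ be the $j$-th
smallest eigenvalue of $H(P)$. They prove the aufbau principle for local
minimizers with positive density, and for global minimizers, under the
respective conditions
\begin{equation}\label{eq:oldgap}
\lambda_{p+1}-\lambda_p>2\big(\|L^\dag\|_2-c_{\rm x}/3\big),\qquad
\lambda_{p+1}-\lambda_p>p\big(\|L^\dag\|_2-c_{\rm x}/3\big).
\end{equation}
They also give a numerical example with $n=3$, $p=1$ and one hole. Canc\`es,
Kemlin and Levitt \cite[Remark 2.5]{CKL} point out that second-order optimality
is in general independent of the aufbau principle. A recent preprint
\cite[Theorem 4.9]{presc} shows that the $j$-th orbital energy of a ground state
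exceeds the $j$-th min-max value by at most a term given by transition Hartree
and exchange-correlation energies.

\subsection{Our contribution}
Let $\beta=1$ for $\F=\R$ and $\beta=2$ for $\F=\C$. Let $U$ be the largest
diagonal entry of the Hartree kernel, which is $L^\dag$ in \eqref{eq:ks}. Given
occupied eigenvalues $\varepsilon_1,\dots,\varepsilon_p$ and empty eigenvalues
$\eta_1,\dots,\eta_s$, we define the \emph{inversion matrix}
\begin{equation}\label{eq:S}
S\in\R^{p\times s},\qquad S_{ia}=\sqrt{(\varepsilon_i-\eta_a)_+}.
\end{equation}
The aufbau principle says that $S=0$. For a concave exchange-correlation term we
prove the following.
\begin{itemize}
\item Every local minimizer satisfies $\|S\|_2^2\le 2U/\beta^2$
(Theorem~\ref{thm:local}). Every choice of $\varepsilon_i$ and $\eta_a$
satisfying the strict inequality occurs at a strict local minimizer
(Theorem~\ref{thm:converse}). Apart from the case of equality, this
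characterizes the possible spectra for a given $U$.
\item Every spectrum with $\|S\|_2^2<2U/(\beta+1)^2$ occurs at a unique global
minimizer, and this constant cannot be increased (Theorems~\ref{thm:global} and
\ref{thm:converse}).
\item For Galerkin discretizations in $\R^3$, the necessary condition holds with
$U$ replaced by $4\max\|\nabla\phi\|_{L^2}$, where $\phi$ runs over the orbitals
involved (Theorem~\ref{thm:mesh}). The mesh size does not appear.
\item No value of $\gamma$ suffices for all problems. For every $p\ge2$ and every
$s$, there is a smooth local potential in $\R^3$ for which each global minimizer
of the Hartree energy has $p-1$ electrons above $s$ holes
(Theorem~\ref{thm:R3}).
\end{itemize}

\subsection{Consequences for electronic structure calculation}
The two thresholds in \eqref{eq:oldgap} can be replaced by $2U$ and $U/2$ for
real orbitals, and by $U/2$ and $2U/9$ for complex orbitals. All four constants
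are optimal. On a cubic grid of fixed spacing, $U$ stays bounded as the grid
grows, whereas $\|L^\dag\|_2$ grows like $n^{2/3}$.

For the subspace refinement of \cite{HJLWY}, a count of eigenvectors can be
replaced by an energy window. With complex orbitals, every occupied eigenvalue
of a local minimizer is at most
\[
\lambda_{\gamma p}+\frac{U}{2((\gamma-1)p+1)}.
\]
If $E$ is convex, a stationary point that the refinement with $\gamma=1$ cannot
improve locally has energy within $U/2$ of the global minimum. Bounds in this
spirit are known for local optima of low-rank semidefinite programs \cite{MMMO}.

\subsection{Organization}
Section~\ref{sec:nec} derives the necessary conditions and their consequences.
Section~\ref{sec:suf} constructs minimizers with a prescribed spectrum. Local
potentials in $\R^3$ are treated in section~\ref{sec:loc}.

\subsection{Notation}
We write $\Gr(n,p)$ for the set of orthogonal projectors of rank $p$ on $\F^n$,
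and we regard \eqref{prob} as a problem on $\Gr(n,p)$. A point $P$ is stationary
if it commutes with $H(P)$. The vector $\diag(Y)$ is the diagonal of $Y$, and
$\Diag(f)$ is the diagonal matrix with diagonal $f$. The spectral and Frobenius
norms are $\|\cdot\|_2$ and $\|\cdot\|_\Fsf$, and $|\cdot|$ is the Euclidean
norm. Vectors are multiplied entrywise, and $t_+=\max\{t,0\}$. For a real
positive semidefinite matrix $W$, we set $\langle f,g\rangle_W=f^\top Wg$ and
$\|f\|_W^2=\langle f,f\rangle_W$. For real functions on $\R^3$, we set
\[
\langle f,g\rangle_D=\iint\frac{f(x)g(y)}{|x-y|}\,dx\,dy,\qquad
\|f\|_D^2=\langle f,f\rangle_D
=\int\frac{4\pi|\hat f(\xi)|^2}{|\xi|^2}\frac{d\xi}{(2\pi)^3}.
\]
This is a continuous inner product on $L^{6/5}$. The Pauli matrices are
$\sigma_1,\sigma_2,\sigma_3$, where $\sigma_2$ is the imaginary one and
$\sigma_3=\Diag(1,-1)$.

\section{Necessary conditions on the spectrum}\label{sec:nec}
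\subsection{Optimality conditions}
Only an upper bound on the curvature of $E$ is needed.

\begin{assumption}\label{ass}
The energy has the following properties.
\begin{itemize}
\item[(A1)] $E$ is continuously differentiable on the Hermitian matrices.
\item[(A2)] For some real positive semidefinite $W$, the function
$E(P)-\half\|\diag(P)\|_W^2$ is concave on the convex hull of $\Gr(n,p)$.
\end{itemize}
We set $U=\max_xW_{xx}$.
\end{assumption}

\begin{remark}\label{rem:W}
For \eqref{eq:ks} with concave $\epsilon_{\rm xc}$, one can take $W=L^\dag$. A
Fock term $-\sum_{x,y}K_{xy}|P_{xy}|^2$ with $K_{xy}\ge0$ may be added. If only
$\epsilon_{\rm xc}''\le b$ with $b\ge 0$ is known, one can take $W=L^\dag+bI$.
In the setting of \eqref{eq:oldgap} we have $\epsilon_{\rm xc}''\le-c_{\rm x}/3$
on $(0,1]$, so the positive part of $L^\dag-(c_{\rm x}/3)I$ is admissible too.
It has $U\le(\|L^\dag\|_2-c_{\rm x}/3)_+$.

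Let $L$ be the periodic seven-point Laplacian on an $m\times m\times m$ grid of
unit spacing. Its eigenvalue with wave number $k$, $\|k\|_\infty\le m/2$, lies
between $16\|k\|_\infty^2/m^2$ and $12$. At most $26j^2$ wave numbers have
$\|k\|_\infty=j\ge1$. Thus $W=L^\dag$ has $U=m^{-3}\tr L^\dag\le13/16$, while
$\|L^\dag\|_2\ge m^2/(4\pi^2)$.
\end{remark}

For $P,P'\in\Gr(n,p)$, Assumption~\ref{ass} gives
\begin{equation}\label{eq:major}
E(P')-E(P)\le\tr\big(H(P)(P'-P)\big)+\half\|\diag(P'-P)\|_W^2 .
\end{equation}
The next lemma is the usual second-order condition \cite{LWWUY,CKL}, applied to
this upper bound.

\begin{lemma}\label{lem:second}
Let Assumption~\ref{ass} hold. Let $P=XX^*\in\Gr(n,p)$ and $H=H(P)$, and let
$\Sfrak\supset\ran P$ be an invariant subspace of $H$. Suppose that $P$ is a
local minimizer among the projectors with range in $\Sfrak$. Then $P$ is
stationary, and
\begin{equation}\label{eq:Q}
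\mathcal Q(Z):=\tr(Z^*HZ)-\tr(Z^*ZX^*HX)+\half\|\diag(ZX^*+XZ^*)\|_W^2\ge0
\end{equation}
for every $Z\in\F^{n\times p}$ with columns in $\Sfrak$ and $X^*Z=0$.
\end{lemma}
\begin{proof}
The projector onto $\ran(X+tZ)$ is
\[
P+t(ZX^*+XZ^*)+t^2(ZZ^*-XZ^*ZX^*)+O(t^3).
\]
By \eqref{eq:major}, we have $2t\,\Re\tr(Z^*HX)+t^2\mathcal Q(Z)+O(t^3)\ge0$ for
small real $t$. Hence the linear term vanishes and $\mathcal Q(Z)\ge0$. The
choice $Z=(I-P)HX$ shows that $(I-P)HX=0$.
\end{proof}

By \eqref{eq:Q}, a rotation of an electron into a hole must cost enough Hartree
energy. The following lemma limits how many rotations can do so at once. It
combines the orthogonalization of L\"owdin \cite{Low} with Bessel's inequality.
Its use below is related to the observation of Gordon and Lewis \cite{GL} that
the inclusion of the trace class into the Hilbert--Schmidt class does not factor
through $L^1$.

\begin{lemma}\label{lem:bessel}
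Let $f_1,\dots,f_m$ belong to a real vector space with a positive semidefinite
inner product. Suppose that $b_1,\dots,b_m>0$ and
$\|\sum_kt_kf_k\|^2\ge\sum_kb_k^2t_k^2$ for all $t\in\R^m$. Then there are
orthonormal $u_1,\dots,u_m\in\sspan\{f_k\}$ with $\langle u_k,f_k\rangle\ge b_k$.
If the space is $\R^n$ with $\langle\cdot,\cdot\rangle_W$, then for all
$z_1,\dots,z_m\ge0$,
\begin{equation}\label{eq:bessel}
\sum_kz_kb_k\le\sqrt U\,\sum_{x=1}^n\Big(\sum_kz_k^2f_k(x)^2\Big)^{1/2}.
\end{equation}
\end{lemma}
\begin{proof}
The Gram matrix $G$ of the $f_k$ satisfies $G\succeq\Diag(b)^2$. The square root
is operator monotone, so $G^{1/2}\succeq\Diag(b)$. The vectors
$u_k=\sum_l(G^{-1/2})_{kl}f_l$ are orthonormal, and
$\langle u_k,f_k\rangle=(G^{1/2})_{kk}\ge b_k$.

For the coordinate vectors $e_x$ of $\R^n$, Bessel's inequality gives
$\sum_k\langle u_k,e_x\rangle_W^2\le W_{xx}\le U$. Since
\[
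\sum_kz_k\langle u_k,f_k\rangle_W
=\sum_x\sum_k\langle u_k,e_x\rangle_W\,z_kf_k(x),
\]
the Cauchy--Schwarz inequality in $k$ yields \eqref{eq:bessel}.
\end{proof}

\subsection{Local and global minimizers}
In the setting of Lemma~\ref{lem:second}, let $\phi_1,\dots,\phi_p$ be an
orthonormal basis of $\ran P$ with $H\phi_i=\varepsilon_i\phi_i$. Complete it to
an orthonormal basis of $\Sfrak$ by vectors $\psi_1,\dots,\psi_s$ with
$H\psi_a=\eta_a\psi_a$, and define $S$ by \eqref{eq:S}. The main case is
$\Sfrak=\F^n$.

\begin{theorem}\label{thm:local}
Under the hypotheses of Lemma~\ref{lem:second}, and in particular at every local
minimizer of \eqref{prob},
\[
\|S\|_2^2\le 2U/\beta^2 .
\]
\end{theorem}
\begin{proof}
We may assume that $S\ne0$. Let $k$ run over the triples $(i,a,j)$ with
$\varepsilon_i>\eta_a$ and $1\le j\le\beta$, and put
\[
f_{(i,a,1)}=2\Re(\psi_a\bar\phi_i),\qquad f_{(i,a,2)}=2\Im(\psi_a\bar\phi_i).
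\]
Let real numbers $t_k$ be given, and set $t_k=0$ for all other triples. Take
$X=[\phi_1,\dots,\phi_p]$ and let the $i$-th column of $Z$ be
$\sum_a(t_{(i,a,1)}-\mathrm i\,t_{(i,a,2)})\psi_a$. Then
$\diag(ZX^*+XZ^*)=\sum_kt_kf_k$, and \eqref{eq:Q} becomes
\[
\Big\|\sum_kt_kf_k\Big\|_W^2\ge\sum_kb_k^2t_k^2,\qquad
b_{(i,a,j)}=\sqrt2\,S_{ia}.
\]
The entries of $S$ are nonnegative, so there are nonnegative unit vectors $c,d$
with $c^\top Sd=\|S\|_2$. Let $z_{(i,a,j)}=c_id_a$, and define
\begin{equation}\label{eq:vec}
\phi^c(x)=(c_i\phi_i(x))_{i},\qquad\psi^d(x)=(d_a\psi_a(x))_{a}.
\end{equation}
Then $\sum_kz_k^2f_k(x)^2\le4|\phi^c(x)|^2|\psi^d(x)|^2$ and
$\sum_x|\phi^c(x)|^2=\sum_x|\psi^d(x)|^2=1$. By \eqref{eq:bessel},
\[
\sqrt2\,\beta\|S\|_2=\sum_kz_kb_k
\le2\sqrt U\sum_x|\phi^c(x)|\,|\psi^d(x)|\le2\sqrt U.\qedhere
\]
\end{proof}

A global minimizer must also withstand finite rotations, which supply one more
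direction.

\begin{theorem}\label{thm:global}
Let Assumption~\ref{ass} hold. At a global minimizer of \eqref{prob}, every
occupied eigenvalue $\varepsilon_i$ and every empty eigenvalue $\eta_a$ satisfy
$\varepsilon_i-\eta_a\le2U/(\beta+1)^2$.
\end{theorem}
\begin{proof}
Suppose that $\delta:=\varepsilon_i-\eta_a>0$, and let $V=[\phi_i,\psi_a]$. Let
$J=\{1,3\}$ if $\beta=1$ and $J=\{1,2,3\}$ if $\beta=2$. For a unit vector
$\nu\in\R^J$, put $t=\nu-e_3$. The matrix $\half(I_2+\sum_j\nu_j\sigma_j)$ is a
projector of rank one, so
\[
P'=P+\half\sum_{j\in J}t_jV\sigma_jV^*\in\Gr(n,p).
\]
Moreover, $\tr(H(P'-P))=\delta t_3/2=-\delta|t|^2/4$. With
$f_j=\half\diag(V\sigma_jV^*)$, inequality \eqref{eq:major} gives
\[
\Big\|\sum_{j\in J}t_jf_j\Big\|_W^2\ge\frac\delta2|t|^2.
\]
The real multiples of the vectors $\nu-e_3$ are dense in $\R^J$, so this holds
for all $t$. Finally,
$(\sum_jf_j(x)^2)^{1/2}=\half(|\phi_i(x)|^2+|\psi_a(x)|^2)$. Hence
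\eqref{eq:bessel} with all $z_j=1$ yields $(\beta+1)\sqrt{\delta/2}\le\sqrt U$.
\end{proof}

\begin{corollary}\label{cor:holes}
Let Assumption~\ref{ass} hold, let $P$ be a local minimizer of \eqref{prob}, and
let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $H(P)$.
\begin{itemize}
\item[(i)] If each of $r$ occupied eigenvalues exceeds each of $s$ empty ones by
at least $\delta>0$, then $rs\delta\le2U/\beta^2$.
\item[(ii)] For $p\le m\le n$, every occupied eigenvalue is at most
$\lambda_m+2U/(\beta^2(m-p+1))$.
\item[(iii)] The aufbau principle holds if $\lambda_{p+1}-\lambda_p>2U/\beta^2$.
If $P$ is a global minimizer, it holds if
$\lambda_{p+1}-\lambda_p>2U/(\beta+1)^2$.
\end{itemize}
\end{corollary}
\begin{proof}
In (i), $S$ has an $r\times s$ block with entries at least $\sqrt\delta$, so
$\|S\|_2^2\ge rs\delta$. If an occupied eigenvalue exceeds $\lambda_m$, then at
least $m-p+1$ empty eigenvalues are at most $\lambda_m$. Thus (ii) follows from
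(i). If the aufbau principle fails, some occupied eigenvalue is at least
$\lambda_{p+1}$ and some empty one is at most $\lambda_p$. Thus (iii) follows
from (i) and Theorem~\ref{thm:global}.
\end{proof}

\subsection{Subspace refinement}
Since Theorem~\ref{thm:local} uses optimality only within $\Sfrak$, it applies
to the subspace problem of \cite{HJLWY} for every $\gamma\ge1$.

\begin{corollary}\label{cor:energy}
Let Assumption~\ref{ass} hold and let $E$ be convex. Let $P=XX^*$ be stationary,
and let the columns of $\Gamma$ be orthonormal eigenvectors of $H(P)$ for its
$p$ smallest eigenvalues. If $P$ is a local minimizer among the projectors with
range in $\sspan\{X,\Gamma\}$, then
\[
E(P)\le\min_{P'\in\Gr(n,p)}E(P')+2U/\beta^2 .
\]
\end{corollary}
\begin{proof}
The subspace $\Sfrak=\sspan\{X,\Gamma\}$ is invariant under $H=H(P)$, and the
$p$ smallest eigenvalues of $H$ on $\Sfrak$ are $\lambda_1,\dots,\lambda_p$. By
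convexity,
\[
E(P)-E(P')\le\tr(H(P-P'))\le\Delta:=\sum_{i=1}^p(\varepsilon_i-\lambda_i).
\]
Order the vectors $\phi_i,\psi_a$ by eigenvalue. Suppose that $r$ of the first
$p$ are empty, so that $r$ occupied vectors come later. On the corresponding
$r\times r$ block of $S$ we have $S_{ia}^2=x_i+y_a$, where
$x_i=\varepsilon_i-\lambda_p\ge0$ and $y_a=\lambda_p-\eta_a\ge0$. Also
$\Delta=\sum x_i+\sum y_a$. If $r\le1$, then $\Delta\le\|S\|_2^2$ is immediate.
If $r\ge2$, the block dominates the rank-one matrices $(\sqrt{x_i})_{i,a}$ and
$(\sqrt{y_a})_{i,a}$ entrywise. Hence
$\|S\|_2^2\ge r\max\{\sum x_i,\sum y_a\}\ge\Delta$. Theorem~\ref{thm:local}
completes the proof.
\end{proof}

\subsection{A bound independent of the mesh}
The diagonal of a discretized Coulomb kernel diverges as the mesh is refined.
This can be offset by the regularity of the orbitals. Let
$\chi_1,\dots,\chi_n\in H^1(\R^3;\F)$ be orthonormal in $L^2$, and identify
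$\F^n$ with their span. A Hermitian matrix $Y$ then has the density
$\rho_Y=\sum_{k,l}Y_{kl}\chi_k\bar\chi_l$.

\begin{theorem}\label{thm:mesh}
Let Assumption~\ref{ass} hold with $\|\rho_P\|_D$ in place of $\|\diag(P)\|_W$,
and let $P$ be a local minimizer with $S\neq0$. Let $\kappa$ be the largest of
the numbers $\|\nabla\phi_i\|_{L^2}$ and $\|\nabla\psi_a\|_{L^2}$ over all pairs
with $\varepsilon_i>\eta_a$. Then $\|S\|_2^2\le8\kappa/\beta^2$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:second} holds with the same proof. Define $f_k,b_k,z_k,c,d$ as in
the proof of Theorem~\ref{thm:local}. The vectors $c$ and $d$ vanish on the zero
rows and columns of $S$, and $f_k\in W^{1,1}\cap L^3$. Lemma~\ref{lem:bessel}
gives $u_k\in L^1\cap L^3$, orthonormal for $\langle\cdot,\cdot\rangle_D$, with
$\langle u_k,f_k\rangle_D\ge b_k$. Their potentials $v_k=u_k*|\cdot|^{-1}$ are
bounded.

Let $g$ be the Yukawa kernel with $\hat g(\xi)=(1+|\xi|^2/(4\kappa^2))^{-1}$.
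Both $g$ and $\nabla g$ lie in $L^1\cap L^{6/5}$, and
\[
\|g\|_D^2=\frac2\pi\int_0^\infty\frac{dt}{(1+t^2/(4\kappa^2))^2}=\kappa,\qquad
\sum_{l=1}^3\|\partial_lg\|_D^2
=\frac2\pi\int_0^\infty\frac{t^2\,dt}{(1+t^2/(4\kappa^2))^2}=4\kappa^3.
\]
Put $w_k=g*v_k$, so that $w_k(x)=\langle u_k,g(x-\cdot)\rangle_D$. Bessel's
inequality gives $\sum_kw_k(x)^2\le\kappa$ and
$\sum_k|\nabla w_k(x)|^2\le4\kappa^3$. Since
$v_k=w_k-\Delta w_k/(4\kappa^2)$, we have
\[
\langle u_k,f_k\rangle_D=\int v_kf_k
=\int\Big(w_kf_k+\frac{\nabla w_k\cdot\nabla f_k}{4\kappa^2}\Big).
\]
Let $F=(z_kf_k)_k$. In the notation \eqref{eq:vec}, we have
$|F|\le2|\phi^c||\psi^d|$ and
$|\nabla F|\le2|\nabla\phi^c||\psi^d|+2|\phi^c||\nabla\psi^d|$. Thus
$\int|F|\le2$ and $\int|\nabla F|\le4\kappa$. Therefore
\[
\sqrt2\,\beta\|S\|_2\le\sum_kz_k\langle u_k,f_k\rangle_D
\le\sqrt\kappa\int|F|+\frac1{2\sqrt\kappa}\int|\nabla F|\le4\sqrt\kappa.\qedhere
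\]
\end{proof}

If $H(P)$ is the Galerkin matrix of $-\half\Delta+V_{\rm eff}$ with
$V_{\rm eff}$ bounded below, then
$\kappa^2\le2(\max_i\varepsilon_i-\inf V_{\rm eff})$. For complex orbitals,
$rs\delta$ is therefore at most twice the largest local Fermi momentum.

\section{Construction of minimizers with prescribed holes}\label{sec:suf}
\subsection{Construction of the orbitals}
We now show that the norm of $S$ is the only obstruction. For $U>0$, define the
kernel $W_0$ by
\[
\|f\|_{W_0}^2=U\sum_{k=1}^{\lfloor n/2\rfloor}(f_{2k-1}-f_{2k})^2.
\]
Its largest diagonal entry is $U$. We give each pair $(i,a)$ its own group of
grid points, on which only $\phi_i$ and $\psi_a$ are nonzero. The mass of each
orbital is divided among the groups by means of Perron vectors. Below, the first
$p$ coordinates of $\F^{p+s}$ are labelled by $i$ and the last $s$ by $a$.

\begin{lemma}\label{lem:frame}
Let $q\in\{\beta,\beta+1\}$ and $n\ge2qps$. Let $T\in\R^{p\times s}$ have
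positive entries and satisfy $\|T\|_2^2=2U/q^2$. Then there is
$\Phi\in\F^{n\times(p+s)}$ with $\Phi^*\Phi=I$ such that, for every Hermitian
$Y$ over $\F$,
\begin{equation}\label{eq:frame1}
\half\|\diag(\Phi Y\Phi^*)\|_{W_0}^2\ge\sum_{i,a}T_{ia}^2|Y_{ia}|^2 .
\end{equation}
If $q=\beta+1$, then also
\begin{equation}\label{eq:frame2}
\half\|\diag(\Phi Y\Phi^*)\|_{W_0}^2
\ge\sum_{i,a}T_{ia}^2\big(|Y_{ia}|^2-Y_{ii}Y_{aa}\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $\zeta=\|T\|_2$. By the Perron--Frobenius theorem, there are positive
vectors $c,d$ with $Td=\zeta c$ and $T^\top c=\zeta d$. Define
\[
\alpha_{ia}=\Big(\frac{T_{ia}d_a}{\zeta c_i}\Big)^{1/2},\qquad
\hat\alpha_{ia}=\Big(\frac{T_{ia}c_i}{\zeta d_a}\Big)^{1/2}.
\]
Then $\sum_a\alpha_{ia}^2=1$, $\sum_i\hat\alpha_{ia}^2=1$ and
$\alpha_{ia}\hat\alpha_{ia}=T_{ia}/\zeta$.

Let $J=\{1,\dots,\beta\}$ if $q=\beta$, and add the index $3$ if $q=\beta+1$. For
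$j\in J$, let $e_{j,\pm}\in\F^2$ be unit eigenvectors of $\sigma_j$ with
eigenvalues $\pm1$. Label the first $qps$ pairs $(2k-1,2k)$ by the triples
$(i,a,j)$, and the two points of each pair by $\pm$. Set
\[
(\Phi z)_{(i,a,j,\pm)}=\frac1{\sqrt q}\,e_{j,\pm}^*
\begin{pmatrix}\alpha_{ia}z_i\\ \hat\alpha_{ia}z_a\end{pmatrix},
\]
and let the remaining rows of $\Phi$ be zero. Then
$|\Phi z|^2=\sum_{i,a}(\alpha_{ia}^2|z_i|^2+\hat\alpha_{ia}^2|z_a|^2)=|z|^2$.
The two entries of $\diag(\Phi Y\Phi^*)$ on the pair $(i,a,j)$ differ by
\[
\frac1q\tr\left(\sigma_j
\begin{pmatrix}\alpha_{ia}^2Y_{ii}&\alpha_{ia}\hat\alpha_{ia}Y_{ia}\\
\alpha_{ia}\hat\alpha_{ia}Y_{ai}&\hat\alpha_{ia}^2Y_{aa}\end{pmatrix}\right).
\]
Since $U/(2q^2)=\zeta^2/4$, the indices $j\le\beta$ contribute exactly
$T_{ia}^2|Y_{ia}|^2$ to the left side of \eqref{eq:frame1}. The index $j=3$, if
present, contributes the nonnegative amount
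\[
\frac{\zeta^2}4\big(\alpha_{ia}^2Y_{ii}-\hat\alpha_{ia}^2Y_{aa}\big)^2
\ge-T_{ia}^2Y_{ii}Y_{aa},
\]
where we used $(x-y)^2\ge-4xy$.
\end{proof}

For global optimality, the right side of \eqref{eq:frame2} has to be compared
with the gain in orbital energy. We do this with the determinantal probability
measure of a projector; see \cite{Lyons}.

\begin{lemma}\label{lem:dpp}
Let $Q\in\Gr(p+s,p)$, let $Q_0$ be the projector onto the first $p$ coordinates,
and put $Y=Q-Q_0$. The numbers $\pi_{ia}=|Y_{ia}|^2-Y_{ii}Y_{aa}$ are
nonnegative, and they all vanish only if $Q=Q_0$. For all $\varepsilon\in\R^p$
and $\eta\in\R^s$, with inversion matrix $S$,
\[
\tr\big(\Diag(\varepsilon,\eta)Y\big)\ge-\sum_{i,a}S_{ia}^2\pi_{ia}.
\]
\end{lemma}
\begin{proof}
Write $Q=VV^*$ with $V^*V=I_p$, and let $Q_K$ be the principal submatrix indexed
by $K$. The Cauchy--Binet formula gives
\[
\det(I+\Diag(t)Q)=\det\big(V^*(I+\Diag(t))V\big)
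=\sum_{|K|=p}\det Q_K\prod_{k\in K}(1+t_k).
\]
Comparing coefficients, we see that the numbers $\det Q_K\ge0$ define a random
$p$-element set $K$ with $\Pr(J\subset K)=\det Q_J$ for every $J$. In particular,
\[
\Pr(i\notin K,\ a\in K)=Q_{aa}-\big(Q_{ii}Q_{aa}-|Q_{ia}|^2\big)=\pi_{ia}.
\]
There are as many indices $i\notin K$ as indices $a\in K$. Matching them in any
order shows that
\[
\sum_{i\notin K}\varepsilon_i-\sum_{a\in K}\eta_a
\le\sum_{i\notin K}\sum_{a\in K}S_{ia}^2 .
\]
Taking expectations proves the inequality. If all $\pi_{ia}$ vanish, then almost
surely $K$ contains no index $a$. Hence all $Q_{aa}=0$, and $Q=Q_0$.
\end{proof}

\subsection{Sufficiency and sharpness}

\begin{theorem}\label{thm:converse}
Let $U>0$, $q\in\{\beta,\beta+1\}$ and $n\ge2qps$. Let $\varepsilon\in\R^p$ and
$\eta\in\R^s$ satisfy
\[
\|S\|_2^2<2U/q^2.
\]
Let $W=W_0$, or let $W$ be any positive semidefinite matrix with
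$\|f\|_W\ge\|f\|_{W_0}$ whenever $\sum_xf_x=0$. Then for every sufficiently large
$t$ there is a Hermitian $h$ such that
\[
E(P)=\tr(hP)+\half\|\diag(P)\|_W^2
\]
has a strict local minimizer $P_0\in\Gr(n,p)$ with the following spectrum. The
occupied eigenvalues are $\varepsilon_1,\dots,\varepsilon_p$, and the empty ones
are $\eta_1,\dots,\eta_s$ together with $n-p-s$ copies of $t$. If $q=\beta+1$,
then $P_0$ is the unique global minimizer.
\end{theorem}
\begin{proof}
Add a positive constant to every entry of $S$ to obtain a matrix $T$ with
$\|T\|_2^2=2U/q^2$. Take $\Phi=[X,\Psi]$ from Lemma~\ref{lem:frame}, where $X$
has $p$ columns. Set $P_0=XX^*$ and
\[
H_t=\Phi\Diag(\varepsilon,\eta)\Phi^*+t(I-\Phi\Phi^*),\qquad
h=H_t-\Diag(W\diag(P_0)).
\]
Then $H(P_0)=H_t$, so $P_0$ is stationary and has the required spectrum.
Moreover,
\[
F_t(P):=E(P)-E(P_0)=\tr\big(H_t(P-P_0)\big)+\half\|\diag(P-P_0)\|_W^2
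=F_0(P)+t\ell(P),
\]
where $\ell(P)=\tr((I-\Phi\Phi^*)P)\ge0$.

In the chart $Z\mapsto\ran(X+Z)$, $X^*Z=0$, the quadratic part of $F_t$ is the
form \eqref{eq:Q}. Here it equals
$\mathcal Q_t(Z)=\mathcal Q_0(Z)+t\|(I-\Phi\Phi^*)Z\|_\Fsf^2$. The last norm
vanishes exactly when $Z=\Psi M$ for some $M$. In that case \eqref{eq:frame1}
gives
\[
\mathcal Q_0(\Psi M)\ge\sum_{i,a}(\eta_a-\varepsilon_i+T_{ia}^2)|M_{ai}|^2,
\]
which is positive for $M\neq0$ because $T_{ia}>S_{ia}$. Hence
$\mathcal Q_{t_0}$ is positive definite for some $t_0$. Thus there is an open
neighborhood $\mathcal N$ of $P_0$ such that $F_t\ge F_{t_0}>0$ on
$\mathcal N\setminus\{P_0\}$ for all $t\ge t_0$.

Now let $q=\beta+1$. If $\ell(P)=0$ and $P\ne P_0$, then $P=\Phi Q\Phi^*$ for a
projector $Q\ne Q_0$. By \eqref{eq:frame2} and Lemma~\ref{lem:dpp},
\[
F_t(P)\ge\sum_{i,a}(T_{ia}^2-S_{ia}^2)\pi_{ia}>0 .
\]
So $\ell$ is positive on the compact set
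$\{P\notin\mathcal N:F_{t_0}(P)\le0\}$. For large $t$, the function
$F_t=F_{t_0}+(t-t_0)\ell$ is therefore positive on this set as well. Hence
$F_t(P)>0$ for all $P\ne P_0$.
\end{proof}

\begin{corollary}\label{cor:sharp}
None of the constants in Theorems~\ref{thm:local} and \ref{thm:global} and
Corollaries~\ref{cor:holes} and \ref{cor:energy} can be decreased. The constants
$2U/q^2$ in Theorem~\ref{thm:converse} cannot be increased.
\end{corollary}
\begin{proof}
Take $r$ occupied eigenvalues equal to $\delta>0$, the other $p-r$ equal to
$-1$, and $s$ empty eigenvalues equal to $0$. Then $\|S\|_2^2=rs\delta$, and
Theorem~\ref{thm:converse} with $W=W_0$ realizes every $\delta<2U/(q^2rs)$. This
settles Theorem~\ref{thm:local} and Corollary~\ref{cor:holes}(i). For part (ii),
take $r=1$ and $s=m-p+1$. For part (iii) and Theorem~\ref{thm:global}, take
$r=s=1$.

For Corollary~\ref{cor:energy}, take $p=s=1$ and $q=\beta$. In this case
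\eqref{eq:frame1} is an equality, so $E(\Psi\Psi^*)=E(P_0)-\delta$. The last
assertion follows from Theorems~\ref{thm:local} and \ref{thm:global}, applied to
the spectrum above with $r=s=1$.
\end{proof}

\begin{remark}\label{rem:gamma}
Since $W_0\preceq2UI$, Theorem~\ref{thm:converse} applies to $W=L^\dag$ with $U$
replaced by $1/(2\|L\|_2)$, provided that the null space of $L$ consists of
constant vectors. For the seven-point Laplacian of Remark~\ref{rem:W}, the
necessary and the sufficient condition for local minimizers thus differ by a
factor of at most $24$, whatever the size of the grid.

Taking $s=\gamma p$ and a small $\delta$, we find that for
$n\ge2(\beta+1)\gamma p^2$ the unique global minimizer can be orthogonal to all
of the $\gamma p$ lowest eigenvectors. The matrix $h$ in this example is
nonlocal. It fits the model of \cite[section 5.1]{HJLWY}, whose term
$\sum_l\pm w_lw_l^*$ can represent any Hermitian matrix.
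\end{remark}

\section{Local potentials}\label{sec:loc}
\subsection{Formulation}
One might expect that a local potential limits the number of holes. To test
this, consider the Hartree energy
\begin{equation}\label{eq:hartree}
E(P)=\sum_{i=1}^p\int_{\R^3}\Big(\half|\nabla\phi_i|^2+V|\phi_i|^2\Big)
+\half\|\rho\|_D^2,\qquad\rho=\sum_{i=1}^p|\phi_i|^2,
\end{equation}
where $P$ projects onto orthonormal functions
$\phi_1,\dots,\phi_p\in L^2(\R^3;\F)$. Its Hamiltonian is
$H=-\half\Delta+V+\rho*|\cdot|^{-1}$. For $p=1$ a global minimizer has no holes,
since $|\phi_1|$ is also a minimizer and a nonnegative eigenfunction is a ground
state. We show that for each $p\ge2$ the number of holes is unbounded. We first
build an example on a complete graph and then embed the graph in $\R^3$. Colin
de Verdi\`ere \cite{CdV} used such embeddings to produce second eigenvalues of
high multiplicity.

\subsection{A problem on the complete graph}
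Fix $p\ge2$ and $s\ge1$, and put $r=p-1$, $d=\beta r+s$ and $N=d(d+1)/2+1$. By a
\emph{graph Laplacian} we mean a real symmetric matrix with negative
off-diagonal entries and zero row sums.

\begin{lemma}\label{lem:graph}
For every positive definite $W\in\R^{N\times N}$ there are a graph Laplacian
$\Lambda$, a number $\mu>\lambda_{s+1}(\Lambda)$ and $P_0\in\Gr(N,p)$ such that
$P_0$ minimizes
\[
G(P)=\tr(\Lambda P)+\half\|\diag(P-P_0)\|_W^2
\]
over $\Gr(N,p)$. Every minimizer $P$ has $\diag(P)=\diag(P_0)$, and
$\ran P\cap\ker(\Lambda-\mu I)$ has dimension at least $p-1$.
\end{lemma}
\begin{proof}
Map $y\in\R^d$ to the vector in $\R^N$ whose entries are the numbers $y_j+y_k$,
$j\le k$, followed by the negative of their sum. The range $\mathcal F$ has
dimension $d$ and is orthogonal to the constant vectors. A quadratic form on
$\R^d$ that vanishes at all $e_j+e_k$ is zero. Hence
\begin{equation}\label{eq:inj}
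\|Y\|_\Fsf\le C\|\diag(Y)\|_W\quad\text{for real symmetric $Y$ with }
\ran Y\subset\mathcal F.
\end{equation}
In this proof, $C$ denotes constants that do not depend on $P$ or on the
parameter $\delta$ below.

Write $I=\Pi_0+\Pi_1+\Pi_2+\Pi_3$ as a sum of real orthogonal projectors. Here
$\Pi_0$ projects onto the constants, $\Pi_1+\Pi_2$ projects onto $\mathcal F$,
and $\Pi_1$ and $\Pi_2$ have ranks $s$ and $\beta r$. With $\tau=1/(4N)$ and
$0<\delta\le\tau$, set
\[
\Lambda=I-\Pi_0-\tau(\Pi_1+\Pi_2)-\delta\Pi_1,\qquad\mu=1-\tau .
\]
The off-diagonal entries are at most $-1/N+\tau+\delta<0$. So $\Lambda$ is a
graph Laplacian, and $\lambda_{s+1}(\Lambda)=\mu-\delta$. Let the columns of $B$
be a real orthonormal basis of $\ran\Pi_2$. If $\beta=1$, let $Z_0=B$. If
$\beta=2$, split $B=[B_1,B_2]$ into halves and let
$Z_0=(B_1+\mathrm iB_2)/\sqrt2$. In both cases $Z_0^*Z_0=I_r$ and
$\Re(Z_0Z_0^*)=\Pi_2/\beta$. We take $P_0=\Pi_0+Z_0Z_0^*$.

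For $P\in\Gr(N,p)$, define $b\ge0$ by
\[
b^2=\tr(\Pi_0(I-P))+\tr(\Pi_3P)+\|\diag(P-P_0)\|_W^2 .
\]
Since $\Lambda-\mu I=-\mu\Pi_0-\delta\Pi_1+\tau\Pi_3$, we have
\begin{equation}\label{eq:Gdiff}
G(P)-G(P_0)\ge\tau b^2-\delta\tr(\Pi_1P).
\end{equation}
We claim that $\tr(\Pi_1P)\le Cb^2$. Choose an orthonormal basis $[w,X]$ of
$\ran P$ such that $X$ has $r$ columns and $\Pi_0X=0$. Let $Z=(\Pi_1+\Pi_2)X$.
Then $|(I-\Pi_0)w|\le b$ and $\|X-Z\|_\Fsf\le b$, so
$\|P-\Pi_0-ZZ^*\|_\Fsf\le Cb$. By \eqref{eq:inj}, the matrix
$Y=\Re(ZZ^*)-\Pi_2/\beta$ satisfies $\|Y\|_\Fsf\le Cb$.

Let $M=Z$ if $\beta=1$ and $M=[\Re Z,\Im Z]$ if $\beta=2$, so that
$MM^\top=\Re(ZZ^*)$. The matrix $B^\top M$ is square, and
\[
(B^\top M)(B^\top M)^\top=I/\beta+B^\top YB,\qquad
(\Pi_1M)(B^\top M)^\top=\Pi_1YB.
\]
If $\|Y\|_\Fsf\le1/(2\beta)$, these identities give
$\|\Pi_1M\|_\Fsf\le\sqrt{2\beta}\,\|Y\|_\Fsf$. Otherwise
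$\|\Pi_1M\|_\Fsf\le\sqrt r\le2\beta\sqrt r\,\|Y\|_\Fsf$. In both cases
$\tr(\Pi_1P)=|\Pi_1w|^2+\|\Pi_1M\|_\Fsf^2\le Cb^2$, as claimed.

For small $\delta$, \eqref{eq:Gdiff} now gives $G(P)-G(P_0)\ge\tau b^2/2$. So
$P_0$ is a minimizer, and every minimizer has $b=0$. This implies
$\diag(P)=\diag(P_0)$ and $\Pi_1X=\Pi_3X=0$, whence $\Lambda X=\mu X$.
\end{proof}

\subsection{Embedding in three dimensions}
We use the following Poincar\'e inequality \cite{Bob}. If $\omega$ is a
log-concave probability density on $\R^3$, there is a finite $C$ such that
$\int|u-\int u\omega|^2\omega\le C\int|\nabla u|^2\omega$ for all
$u\in H^1_{\rm loc}\cap L^2(\omega)$.

\begin{lemma}\label{lem:embed}
There are smooth probability densities $\omega_1,\dots,\omega_N$ on $\R^3$ with
disjoint compact supports and the following property. For every graph Laplacian
$\Lambda\in\R^{N\times N}$ there is a smooth compactly supported
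$\omega_\Lambda\ge0$ such that, with
\[
\chi_\theta=\Big(\sum_v\omega_v+\theta\omega_\Lambda
+\theta^{3/2}e^{-|x|^2}\Big)^{1/2},\qquad
q_\theta(u)=\frac1\theta\int|\nabla u|^2\chi_\theta^2,
\]
the following statements hold as $\theta\downarrow0$.
\begin{itemize}
\item[(a)] There is a linear map $y\mapsto u_y$ from $\F^N$ to bounded Lipschitz
functions such that $q_\theta(u_y)\to y^*\Lambda y$ and
$\chi_\theta u_y\to\sum_vy_v\sqrt{\omega_v}$ in $L^2\cap L^{12/5}$.
\item[(b)] Suppose that $q_\theta(u_\theta)+\|\chi_\theta u_\theta\|_{L^2}^2$ is
bounded along a sequence. Then along a subsequence
$\chi_\theta u_\theta\to\sum_vy_v\sqrt{\omega_v}$ in $L^2$ for some $y\in\F^N$,
and $\liminf q_\theta(u_\theta)\ge y^*\Lambda y$.
\end{itemize}
\end{lemma}
\begin{proof}
Choose points $x_1,\dots,x_N$, no four of them coplanar. The segments joining
them meet only at endpoints. Let $n_{vw}$ be the unit vector pointing from $x_v$
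to $x_w$. Take $R$ so small that the closed balls of radius $2R$ about the
points are disjoint and each meets only the segments ending at its center. Let
$K_v$ be the open convex set on which the concave functions
\[
4R^2-|x-x_v|^2\qquad\text{and}\qquad R-(x-x_v)\cdot n_{vw},\quad w\ne v,
\]
are all positive. On $K_v$, let $\omega_v$ be the normalized product of
$e^{-1/g}$ over these functions $g$, and set $\omega_v=0$ elsewhere. Then
$\omega_v$ is smooth and log-concave.

For $v<w$, let $l=|x_w-x_v|$ and write $x=x_v+tn_{vw}+z$ with $z\perp n_{vw}$.
The segment leaves $K_v$ at $t=R$ and enters $K_w$ at $t=l-R$, each time through
the relative interior of a face perpendicular to it. For small $\varrho$, the
cylinders
\[
T_{vw}=\{R-2\varrho\le t\le l-R+2\varrho,\ |z|\le\varrho\}
\]
are therefore pairwise disjoint. Their parts with $t<R$ and $t>l-R$ lie in $K_v$
and $K_w$, and their middle parts $R<t<l-R$ meet none of the sets
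$\overline K_1,\dots,\overline K_N$. Choose a smooth nonnegative function
$\omega_{vw}=a(t)b(z)$ supported in $T_{vw}$, with $a=1$ on
$[R-\varrho,l-R+\varrho]$ and $\int b=-\Lambda_{vw}(l-2R)$. Put
$\omega_\Lambda=\sum_{v<w}\omega_{vw}$.

(a) Let $u_y$ equal $y_v$ on $\overline K_v$ and interpolate affinely in $t$ on
the middle part of each cylinder. Extend it to a bounded Lipschitz function,
first for the coordinate vectors $y$ and then by linearity. Then
\[
q_\theta(u_y)=-\sum_{v<w}\Lambda_{vw}|y_v-y_w|^2+O(\theta^{1/2})
=y^*\Lambda y+O(\theta^{1/2}).
\]
The convergence of $\chi_\theta u_y$ follows by dominated convergence.

(b) The means $\int u_\theta\omega_v$ are bounded, so along a subsequence they
converge to numbers $y_v$. Since $\int|\nabla u_\theta|^2\omega_v=O(\theta)$, the
Poincar\'e inequality gives $\int|u_\theta-y_v|^2\omega_v\to0$. In particular,
$u_\theta\to y_v$ in $H^1_{\rm loc}(K_v)$.

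Next, $\int|\nabla u_\theta|^2e^{-|x|^2}=O(\theta^{-1/2})$. Hence
$\int|u_\theta-c_\theta|^2e^{-|x|^2}=O(\theta^{-1/2})$ for some constants
$c_\theta$. Because $\omega_1\le Ce^{-|x|^2}$ and $\int|u_\theta|^2\omega_1$ is
bounded, we get $|c_\theta|^2=O(\theta^{-1/2})$. Consequently,
\[
\int|u_\theta|^2\Big(\chi_\theta^2-\sum_v\omega_v\Big)
\le C\theta\int|u_\theta|^2e^{-|x|^2}=O(\theta^{1/2}).
\]
Since $(\chi_\theta-\sum_v\sqrt{\omega_v})^2\le\chi_\theta^2-\sum_v\omega_v$,
the convergence in $L^2$ follows.

Finally, fix $0<\varrho'<\varrho$. The traces of $u_\theta$ on the cross
sections $t=R-\varrho'$ and $t=l-R+\varrho'$ of $T_{vw}$ converge in $L^2$ to
$y_v$ and $y_w$. The Cauchy--Schwarz inequality on the lines between them gives
\[
\liminf\int|\nabla u_\theta|^2\omega_{vw}
\ge-\Lambda_{vw}|y_v-y_w|^2\,\frac{l-2R}{l-2R+2\varrho'}.
\]
We let $\varrho'\to0$ and sum over $v<w$.
\end{proof}

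\begin{theorem}\label{thm:R3}
Let $p\ge2$, $s\ge1$ and $\F\in\{\R,\C\}$. There is a smooth $V:\R^3\to\R$,
tending to $+\infty$ at infinity, for which \eqref{eq:hartree} attains its
minimum and the following holds. At every global minimizer, at least $p-1$
occupied eigenvalues of $H$ are strictly larger than $\lambda_{s+1}(H)$. In
particular, $p-1$ electrons lie above at least $s$ holes.
\end{theorem}
\begin{proof}
Take $\omega_v$ from Lemma~\ref{lem:embed}. The matrix
$W_{vw}=\langle\omega_v,\omega_w\rangle_D$ is positive definite. Take
$\Lambda,\mu,P_0$ from Lemma~\ref{lem:graph} for this $W$, and then
$\chi_\theta$ from Lemma~\ref{lem:embed} for this $\Lambda$. The function
$\Delta\chi_\theta/\chi_\theta$ is smooth and equals $|x|^2-3$ outside a compact
set. Hence the form domain of
\[
A_\theta=\theta^{-1}\big(-\Delta+\Delta\chi_\theta/\chi_\theta\big)
\]
embeds compactly in $L^2\cap L^{12/5}$. Integration by parts gives
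$\langle\chi_\theta u,A_\theta\chi_\theta u\rangle=q_\theta(u)$. Put
$\rho_0=\sum_v(P_0)_{vv}\omega_v$. By compactness, the functional
\[
G_\theta(P)=\tr(A_\theta P)+\half\|\rho-\rho_0\|_D^2
\]
attains its minimum over the projectors of rank $p$.

This functional is a rescaling of \eqref{eq:hartree}. Indeed, let
$\lambda=\theta/2$ and define $V$ by
\[
\lambda V(\lambda x)=\theta^{-1}\Delta\chi_\theta(x)/\chi_\theta(x)
-(\rho_0*|\cdot|^{-1})(x).
\]
The dilation $\phi\mapsto\lambda^{3/2}\phi(\lambda\,\cdot)$ transforms
$\lambda E$ into $G_\theta$ up to an additive constant, and $\lambda H$ into
$H_\theta=A_\theta+(\rho-\rho_0)*|\cdot|^{-1}$. It suffices to prove the
assertion for $G_\theta$ with small $\theta$.

Suppose that it fails for minimizers $P_\theta$ along a sequence $\theta\to0$.
Let $\rho_\theta$ be the density of $P_\theta$, and let $\phi_i^\theta$ be its
orthonormal occupied eigenfunctions, with eigenvalues
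$\varepsilon_1^\theta\le\dots\le\varepsilon_p^\theta$. The trial space
$\{\chi_\theta u_y:y\in\ran P_0\}$ and Lemma~\ref{lem:embed}(a) give
\begin{equation}\label{eq:limsup}
\limsup G_\theta(P_\theta)\le G(P_0).
\end{equation}
Both terms of $G_\theta$ are nonnegative, so Lemma~\ref{lem:embed}(b) applies to
each $\phi_i^\theta/\chi_\theta$. Along a subsequence we obtain orthonormal
limits $y^1,\dots,y^p\in\F^N$. Let $P$ project onto their span. Then
\begin{equation}\label{eq:liminf}
\liminf\tr(A_\theta P_\theta)\ge\tr(\Lambda P),\qquad
\liminf\|\rho_\theta-\rho_0\|_D\ge\|\diag(P-P_0)\|_W .
\end{equation}
The second inequality follows from $\rho_\theta\to\sum_vP_{vv}\omega_v$ in $L^1$
and Fatou's lemma for the Fourier transforms. By \eqref{eq:limsup} and
\eqref{eq:liminf}, $P$ minimizes $G$. Lemma~\ref{lem:graph} gives
$\diag(P)=\diag(P_0)$, so $\tr(\Lambda P)=G(P_0)$. Using \eqref{eq:limsup} and
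\eqref{eq:liminf} again, we conclude that $\|\rho_\theta-\rho_0\|_D\to0$.

It follows that
$\langle\phi,(H_\theta-A_\theta)\phi\rangle
=\langle\rho_\theta-\rho_0,|\phi|^2\rangle_D$ tends to zero uniformly over
functions with bounded $\||\phi|^2\|_D$. This covers the functions
$\chi_\theta u_y$ with $|y|=1$. It also covers the unit vectors of
$\ran P_\theta$, since they satisfy $|\phi|^2\le\rho_\theta$. The min-max
principle and Lemma~\ref{lem:embed}(a) now give
\[
\limsup\lambda_{s+1}(H_\theta)\le\lambda_{s+1}(\Lambda)<\mu .
\]
By Lemma~\ref{lem:graph} and a dimension count, some unit vector
$c_1y^1+c_2y^2$ lies in $\ker(\Lambda-\mu I)$. Apply Lemma~\ref{lem:embed}(b) to
$\phi^\theta=c_1\phi_1^\theta+c_2\phi_2^\theta$. Along a further subsequence,
\[
\liminf\varepsilon_2^\theta
\ge\liminf\langle\phi^\theta,H_\theta\phi^\theta\rangle\ge\mu .
\]
Thus $\varepsilon_2^\theta,\dots,\varepsilon_p^\theta$ eventually exceed
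$\lambda_{s+1}(H_\theta)$, which contradicts the choice of $P_\theta$.
\end{proof}

\section{Conclusion}
The holes of a KS minimizer are governed by one number, the spectral norm of the
inversion matrix. The inequality $\|S\|_2^2\le2U/\beta^2$ is necessary at a local
minimizer, and its strict form is sufficient for a spectrum to occur. Holes can
therefore be arbitrarily numerous, but only if they are correspondingly shallow.
A subspace that is meant to contain the occupied states should be chosen by an
energy window, since no fixed multiple of $p$ eigenvectors is always enough.

Several points are not settled here. We have not decided the case
$\|S\|_2^2=2U/\beta^2$. For global minimizers with several inverted pairs, we do
not know which spectra with $\|S\|_2^2$ between $2U/(\beta+1)^2$ and $2U/\beta^2$
occur. Finally, the example of Theorem~\ref{thm:R3} has a confining potential
and no exchange-correlation term. A bounded $\gamma$ may still suffice for
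neutral molecules.

\end{document}
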